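# The Price of the Sign: Dimension-Free Convergence Rates of the PGD Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

Yi et al. (2021) derive out-of-distribution (OOD) guarantees for adversarial training with an inner loop that follows the input gradient. Their $\ell_\infty$ experiments follow its sign, as the PGD attack does. We ask what the sign costs under their assumptions, namely a smooth, strongly concave loss with condition number $\kappa$.

The gradient loop converges exponentially fast at a rate independent of the dimension. For every $\kappa>1$, we show that no choice of step sizes gives the sign loop this property. Its optimal dimension-free error after $K$ steps is $\Theta(K^{-2})$ for $1<\kappa<3+2\sqrt2$. For large $\kappa$ the exponent itself changes: the optimal error over non-increasing step sizes is $K^{-1-\Theta(1/\log\kappa)}$. We also find the exact fraction of the worst-case loss increase that a given total step length guarantees, and we show that the attack error can stall training.

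## 1 Introduction

The worst-case risk over an $\infty$-Wasserstein ball equals the expected maximum of the loss over an $\ell_\infty$-ball. Yi et al. (2021) use this identity to turn adversarial training (AT) into an OOD guarantee. Their inner loop is projected gradient ascent, whose squared distance to the best perturbation contracts by $1-1/\kappa$ per step. Logarithmically many inner steps therefore suffice.

In practice the gradient is replaced by its sign (Kurakin et al., 2017; Madry et al., 2018). Yi et al. point out this difference and make the replacement in their experiments. This suggests a question: *under the assumptions of their analysis, how fast is the attack that they run?*

Inputs are high-dimensional, so we look for rates that hold uniformly in the dimension $d$. The table gives the answer for perturbation radius $r$ and smoothness constant $L$. Each sign row refers to the best non-increasing schedule, and factors depending only on $\kappa$ are suppressed in those rows.

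| Inner loop | Error after $K$ steps, divided by $Ldr^2$ | Steps to come within $r/32$ of the maximizer in every coordinate |
|---|---|---|
| Gradient (Yi et al.) | $e^{-\Omega(K/\kappa)}$ | $O(\kappa\log d)$ |
| Sign, $\kappa=1$ | $O(4^{-K})$ | $O(1)$ |
| Sign, $1<\kappa<3+2\sqrt2$ | $\Theta(K^{-2})$ | $\Theta(\sqrt d)$ |
| Sign, large $\kappa$ | $K^{-1-\Theta(1/\log\kappa)}$ | $d^{1-\Theta(1/\log\kappa)}$ |

The second row is coordinatewise bisection. The last two rows are our main result. The standard analysis gives $O(1/K)$. We improve that exponent for every $\kappa$, and we show that the improvement has the right order as $\kappa\to\infty$. Thus the condition number, which usually sets the speed of a linear rate, here sets the degree of a polynomial one.

**Notations.** Let $Q=[-r,r]^d$, and let $\phi(\delta)=f(w,x+\delta)$ be the loss as a function of the perturbation. We write $\phi\in\mathcal F_d(\mu,L)$ if, on $Q$ and in the $\ell_2$-norm, $\phi$ is $\mu$-strongly concave and has an $L$-Lipschitz gradient. Its maximizer on $Q$ is $\delta^*$, and $\kappa=L/\mu$. The attack with steps $\alpha_k\ge0$ is

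$$\delta_0=0,\qquad \delta_{k+1}=\mathrm{Proj}_Q\big(\delta_k+\alpha_k\,\mathrm{sign}\,\nabla\phi(\delta_k)\big),\tag{1}$$

where $\mathrm{sign}\,0=0$. Its error is $\mathrm{err}_K(\phi)=\phi(\delta^*)-\max_{k\le K}\phi(\delta_k)$. The positive constants $c_\kappa,C_\kappa$ depend only on $\kappa$ and may change between occurrences.

## 2 Related Work

**Adversarial Training.** The sign step is due to Goodfellow et al. (2015). Kurakin et al. (2017) iterated it, and Madry et al. (2018) added a random start. Strong concavity of the inner problem underlies the analyses of Sinha et al. (2018), Wang et al. (2019) and Yi et al. (2021). Yang et al. (2023) ask whether the sign is needed and compare the gain of single steps. Doldo et al. (2025) exploit the cycles of fixed-step PGD to stop it early. To our knowledge, the optimal rate of (1) on $\mathcal F_d(\mu,L)$ has not been studied.

**Sign Descent.** Without constraints, suitably scaled sign descent converges linearly (Karimi et al., 2016; Balles et al., 2020). Under Euclidean assumptions the contraction factor is $1-1/(d\kappa)$. On the cube, the Frank–Wolfe argument (Jaggi, 2013) gives $O(Ldr^2/K)$, and Lemma 1 below is that argument. Both bounds need at least order $d$ steps for the last column of our table.

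Richtárik and Qian (2026) analyse steps of this type in general norms, where the distance to the solution can increase. Karimireddy et al. (2019) and Parshakova et al. (2026) show that sign-type methods can fail on nonsmooth convex functions. As in the example of Karimireddy et al., our Theorem 2 uses oscillation in some directions to obstruct progress in another.

**Lower Bounds.** Oracle lower bounds on the cube (Guzmán and Nemirovski, 2015) cannot give our results, because another first-order method converges linearly on our class. Theorem 1(ii) adapts the maximum-of-coordinates functions of Nemirovski and Yudin (1983). For Theorem 5 we prescribe a trajectory and apply the interpolation theorem of Taylor et al. (2017). Goujaud et al. (2023) used this strategy for cycles of the heavy-ball method.

## 3 The Step Budget Decides What the Attack Recovers

Implementations usually fix the budget $\beta=K\alpha/r$ for a constant step $\alpha$. Let $\Delta=\phi(\delta^*)-\phi(0)$ be the largest possible increase of the loss, and set

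$$\rho(\beta)=\begin{cases}1/(1+\beta),&\beta\le1,\\ \tfrac12e^{-(\beta-1)/2},&\beta\ge1.\end{cases}$$

**Theorem 1.** *Let $\alpha_k=\beta r/K$ with $K\ge\beta>0$.*

*(i) Every $\phi\in\mathcal F_d(\mu,L)$ satisfies $\mathrm{err}_K(\phi)\le\rho(\beta)\Delta+Ldr^2\beta^2/(2K)$.*

*(ii) For every $\varepsilon>0$ there are a dimension $d$ and a smooth, strongly concave $\phi$ with $\Delta>0$ such that $\liminf_{K\to\infty}\mathrm{err}_K(\phi)\ge(\rho(\beta)-\varepsilon)\Delta$.*

**Remark 1.** As the steps become fine, the guaranteed fraction of $\Delta$ is exactly $1-\rho(\beta)$. The ImageNet and CIFAR10 budgets of Yi et al. are $3/4$ and $2$, which give 42.9% and 69.7%. The common budget $2.5$ gives 76.4%.

The proof is in Appendix A. A fixed budget does not guarantee convergence, so we next optimize over the schedule.

## 4 The Condition Number Decides the Exponent

**Definition 1.** The dimension-free error of the attack is

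$$\mathcal E(K,\kappa)=\inf_{\alpha_0\ge\dots\ge\alpha_{K-1}\ge0}\ \sup_{d}\ \sup_{\phi\in\mathcal F_d(\mu,L)}\frac{\mathrm{err}_K(\phi)}{Ldr^2}.$$

Here $dr^2$ is the squared Euclidean radius of $Q$, which also scales the inner-loop bound of Yi et al. If $\kappa=1$, then $\phi$ is an isotropic quadratic, and the steps $r,r/2,r/4,\dots$ give $\mathcal E(K,1)\le2\cdot4^{-K}$.

### 4.1 Small Condition Numbers Give a Quadratic Rate

Linear convergence is lost as soon as $\kappa$ exceeds one.

**Theorem 2.** *Let $\kappa>1$ and $d\ge327\big(\frac{\kappa+1}{\kappa-1}\big)^2K^2$. There is one $\phi\in\mathcal F_d(\mu,L)$ such that every sequence of nonnegative steps gives $\|\delta_k-\delta^*\|_\infty\ge r/8$ for all $k\le K$.*

**Theorem 3.** *If $\kappa<3+2\sqrt2$, then $\mathcal E(K,\kappa)\le C_\kappa K^{-2}$.*

**Remark 2.** The steps in Theorem 2 may be chosen with full knowledge of $\phi$. The theorem therefore covers line search and every adaptive step-size rule.

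### 4.2 Large Condition Numbers Lower the Exponent

One might expect Theorem 3 to extend to all $\kappa$ with a larger constant. The next two theorems show that it does not, and identify what replaces it.

**Theorem 4.** *For every $\kappa\ge1$ and $K\ge1$, there is a constant step size, independent of $d$, for which every $\phi\in\mathcal F_d(\mu,L)$ satisfies*

$$\mathrm{err}_K(\phi)\le C_\kappa\,Ldr^2\,K^{-1-\frac1{26\ln(4\kappa)}}.$$

**Theorem 5.** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$ and $d\ge C_\kappa K^{1+13/\ln\kappa}$. Consider any schedule in which the steps shorter than $r/(32K)$ come last, for example a non-increasing one. Then some $\phi\in\mathcal F_d(\mu,L)$ gives $\|\delta_k-\delta^*\|_\infty\ge r/32$ for all $k\le K$.*

The proofs of Theorems 2–5 are in Appendix B. Strong concavity gives $\phi(\delta^*)-\phi(\delta)\ge\frac\mu2\|\delta-\delta^*\|_\infty^2$. With the four theorems, this yields the last two rows of the table, and in particular the following corollary.

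**Corollary 1.** *If $1<\kappa<3+2\sqrt2$, then $c_\kappa K^{-2}\le\mathcal E(K,\kappa)\le C_\kappa K^{-2}$. If $\kappa\ge\kappa_0$, then*

$$c_\kappa K^{-1-\frac{13}{\ln\kappa}}\le\mathcal E(K,\kappa)\le C_\kappa K^{-1-\frac1{26\ln(4\kappa)}}.$$

Three informal observations explain the proofs.

1. A sign step moves coordinates that are already almost correct as far as those that are not. Their oscillation has Euclidean size $\alpha\sqrt d$, and it can reverse the gradient of another coordinate. This gives Theorem 2.
2. For large $\kappa$ the effect can be chained. Many coordinates with small, fast oscillations sustain fewer coordinates with larger, slower ones. Each link spans a range of amplitudes polynomial in $\kappa$ and loses only a constant factor in the $\ell_1$-norm of the gradient. This gives Theorem 5.
3. Such a loss cannot be avoided, because large gradient entries seldom change sign. Theorem 4 turns this into a bound on a moment of order $1+\theta$ of the gradient entries, in the spirit of the higher integrability estimate of Meyers (1963).

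## 5 The Attack Error Reaches the OOD Risk

Let the data distribution be the point mass at $0$. Then $\tilde R(w)=\max_{\delta\in Q}f(w,\delta)$ is the worst-case risk over the $\mathsf W_\infty$-ball of radius $r$. Consider the multi-step SGD of Yi et al. with (1) as its inner loop.

**Corollary 2.** *Fix a schedule, and let $d$ and the schedule satisfy the hypotheses of Theorem 2 or Theorem 5. There is a loss $f(w,x)$, with $w\in\mathbb R$, that has the following properties.*

- *Its smoothness constants are $L_{11}=L_{12}=L_{21}=1$ and $L_{22}=\kappa$, in the notation of Yi et al.*
- *It is $1$-strongly concave in $x$, and $\tilde R$ is $1$-strongly convex.*
- *Training from $w_1=0$ gives $\tilde R(w_t)-\min\tilde R\ge r^2/4096$ for every $t$.*

The proof is in Appendix C. The example satisfies the smoothness, concavity and PL assumptions of Yi et al., and their gradient bound holds on bounded sets. With the sign in the inner loop, a guarantee of their form needs a number of inner steps polynomial in $d$, where the gradient needs a logarithmic number.

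## 6 Conclusion

Under the assumptions commonly used to analyse AT, the sign turns an exponential rate into a polynomial one. The exponent is $2$ for mildly conditioned losses and $1+\Theta(1/\log\kappa)$ for badly conditioned ones.

These are worst-case results for the attack started at zero and run without momentum. We have not optimized the constants, and our $\kappa_0$ is very large. We do not know where the exponent first falls below $2$. For adaptive rules, and for schedules that interleave very short and longer steps, our lower bound is the $K^{-2}$ of Theorem 2.

## A Proofs for Section 3

In Appendices A and B we rescale to $r=1$, write $x_k$ for the iterates, and minimize a convex function $F$.

For the upper bounds, $\mathsf E$ denotes the average over coordinates, and $\langle a,b\rangle=\mathsf E[ab]$. Norms and gradients refer to this inner product. Then $F=(\phi(\delta^*)-\phi)/(Ld)$ is $1$-smooth and $1/\kappa$-strongly convex, and its minimum on the cube is $F(x^*)=0$. We write $F_k=F(x_k)$ and $g_k=\nabla F(x_k)$.

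For the lower bounds we use the ordinary Euclidean structure and take $\phi$ to be a negative multiple of $F$.

**Lemma 1.** *If $\|x_k-x^*\|_\infty\le R$ and $\alpha_k\le R$, then $F_{k+1}\le(1-\alpha_k/R)F_k+\alpha_k^2/2$.*

*Proof.* The point $x_{k+1}$ minimizes $\langle g_k,\cdot\rangle$ among points of the cube within $\ell_\infty$-distance $\alpha_k$ of $x_k$. One such point is $x_k+(\alpha_k/R)(x^*-x_k)$. Convexity gives $\langle g_k,x_{k+1}-x_k\rangle\le-(\alpha_k/R)F_k$, and smoothness finishes the proof. ∎

### A.1 Proof of Theorem 1

Let $t_k=k\alpha$ and $R(t)=\min(1+t,2)$, so that $\rho(\beta)=\exp(-\int_0^\beta dt/R(t))$.

(i) We have $\|x_k-x^*\|_\infty\le R(t_k)$. Since $1/R$ is non-increasing, $\prod_{k<K}(1-\alpha/R(t_k))\le\rho(\beta)$. Lemma 1 gives $F_K\le\rho(\beta)F_0+K\alpha^2/2$.

(ii) Put $z=x+\mathbf 1\in[0,2]^d$, $a_i=i/d$ and $\lambda(z)=\max_ia_iz_i$. Define

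$$F(z)=\frac1{d^2}\ln\sum_ie^{d^2a_iz_i}+\frac1{2d^2}\sum_i(3-z_i)^2.$$

On the cube, $\lambda\le F\le\lambda+5/d$. If $a_iz_i\le\lambda(z)-1/d$, then $\partial_iF\le e^{-d}-d^{-2}<0$, so coordinate $i$ is pushed up.

Let $q_k=\min_{l\le k}\lambda(z_l)$, so $q_0=1$. A coordinate with $a_iR(t_k)\le q_k-1/d$ has been pushed up in every earlier step, and hence has height $R(t_k)$. The largest such $i$ satisfies $a_iR(t_k)\ge q_k-3/d$. It descends at most at unit speed, so

$$q_l\ge q_k\Big(1-\frac{t_l-t_k}{R(t_k)}\Big)-\frac3d\qquad\text{for }0\le t_l-t_k\le1.$$

If no such $i$ exists, then $q_k<3/d$ and the inequality is trivial.

Apply it on $\lceil\sqrt d\rceil$ nearly equal blocks of steps. This gives $\liminf_Kq_K\ge\rho(\beta)-o(1)$ as $d\to\infty$. Since $0\le\min F\le5/d$, the error is at least $q_K-5/d$, while $|\Delta-1|\le5/d$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 2

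Let $\sigma=(\kappa+1)/(\kappa-1)$ and $\varepsilon=1/(12K)$. Choose $\xi_1,\dots,\xi_{d-1}\in(0,\varepsilon)$ so that these numbers and $1$ are linearly independent over $\mathbb Q$. Put $b_i=x_i-\xi_i$ for $i<d$, and $c=x_d+\frac12\in[-\frac12,\frac32]$. With the cone $\mathcal C=\{\|b\|\le c\}$, define

$$F=\tfrac12\big(\|b\|^2+c^2\big)+\tfrac{\kappa-1}2\,\mathrm{dist}\big((b,c),\mathcal C\big)^2.$$

This function is $1$-strongly convex and $\kappa$-smooth, and its minimizer is $(b,c)=0$. The derivative in $b_i$ has the sign of $b_i$. If $\|b\|>\sigma|c|$, then

$$\partial_cF=c-\tfrac{\kappa-1}2(\|b\|-c)<0.$$

Fix the steps. Every coordinate of every iterate lies in the $\mathbb Q$-span of $1,\alpha_0,\dots,\alpha_{K-1}$, which contains at most $K$ of the $\xi_i$. So there is a set $G$ of at least $d-1-K>(18\sigma K)^2$ indices on which $b_i$ never vanishes.

Let $\bar b$ be the average of $|b_i|$ over $G$, and put $P=c+\bar b$. Consider a step of size $\alpha$, and mark the new values with primes.

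- Suppose $\bar b\ge\varepsilon$. Then $\|b\|\ge\sqrt{|G|}\,\bar b>\fr32\sigma\ge\sigma|c|$, so $c'=\min(c+\alpha,\frac32)$. Since $\bar b'\ge\max(\bar b-\alpha,0)$, we get $P'\ge\min(P,\frac32)$.
- Suppose $\bar b<\varepsilon$. For $i\in G$ we have $|b_i'|\ge\min(\alpha-|b_i|,1-\varepsilon)$, so $\bar b'\ge\min(\alpha,1)-2\varepsilon$. Also $c'\ge\max(c-\alpha,-\frac12)$. Hence $P'\ge\min(P,\frac12)-3\varepsilon$.

Initially $P\ge\frac12$, so $P\ge\frac14$ for $K$ steps. At each of these iterates, $c\ge\frac18$ or $\bar b\ge\frac18$. ∎

### B.2 Proof of Theorem 3

Multiply $F$ by $2\kappa/(\kappa+1)$. Its strong convexity and smoothness constants become $1\mp\eta$, where $\eta=(\kappa-1)/(\kappa+1)$. The hypothesis says that $a=1-2\eta^2$ is positive.

Let $z=x-x^*$, $g^*=\nabla F(x^*)$ and $\gamma=|g^*|$, with operations taken coordinatewise. Optimality gives $g^*z=\gamma|z|$, and $\gamma_i>0$ only if $|x_i^*|=1$. The gradient of $F-\frac12\|\cdot\|^2$ is $\eta$-Lipschitz, so

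$$\nabla F(x)=g^*+z+e,\qquad\|e\|\le\eta\|z\|.$$

Define

$$\Phi=\mathsf E\big[|z|^3/3+\gamma z^2\big],\qquad Y=\mathsf E\big[z^2+\gamma|z|\big].$$

Then $\Phi\le2Y$ and $F(x)\le Y$.

Take a step of size $\alpha=2^{-j}$ from a point of $\alpha\mathbb Z^d$, and let $W=\{i:|e_i|\ge|z_i|+\gamma_i\}$. On $W$ we use $|z'|\le|z|+\alpha$. Off $W$ the gradient has the sign of $g^*+z$, so $|z'|\le\big||z|-\alpha\big|$. If moreover $\gamma>0$, then $z\in\alpha\mathbb Z$ and $|z'|=(|z|-\alpha)_+$, whence $z'^2\le z^2-\alpha|z|$. Expanding the powers gives

$$\Phi'-\Phi\le-\alpha Y+\alpha\,\mathsf E\big[(2z^2+3\gamma|z|)1_W\big]+\alpha^2\,\mathsf E\big[|z|+\gamma1_W\big]+\alpha^3.$$

On $W$ we have $2z^2+3\gamma|z|\le2e^2$ and $\gamma\le|e|$. Therefore

$$\Phi'-\Phi\le-a\alpha Y+2\alpha^2\sqrt Y+\alpha^3\le-\frac a2\alpha Y+\frac3a\alpha^3.\tag{2}$$

Start with one step of size $1$. By Lemma 1, it gives $\mathsf E[\gamma|z|]\le F\le1$, and hence $\Phi\le5$. Then run phases $j=0,1,2,\dots$, where phase $j$ has $H2^j$ steps of size $2^{-j}$ and $H=\lceil9/a\rceil$. The iterates lie on the required lattices.

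Let $\Phi^{(j)}$ be the potential at the start of phase $j$. By (2) and $\Phi\le2Y$,

$$\Phi^{(j+1)}\le\Phi^{(j)}/8+12a^{-2}4^{-j}.$$

Thus $\Phi^{(j)}\le96a^{-2}4^{-j}$. Summing (2) over phase $j$ shows that one of its iterates has $Y\le C_\kappa4^{-j}$. That phase ends within $1+H2^{j+1}$ steps. ∎

### B.3 Proof of Theorem 4

Let $\theta=1/(25\ln(4\kappa))$, and let $\alpha=1/m$ for an integer $m\ge2$. We show that $C_\kappa m\ln m$ steps produce an iterate with $F_k\le C_\kappa\alpha^{1+\theta}$. This proves the theorem for large $K$. For bounded $K$, the step size $1$ suffices by Lemma 1.

Call coordinate $i$ *blocked* at time $k$ if $g_{k,i}\ne0$ and $x_{k,i}=-\mathrm{sign}\,g_{k,i}$. A blocked coordinate satisfies $g_{k,i}(x_{k,i}-y_i)\le0$ for every $y$ in the cube. Put $p_k=|g_k|$ and $v_k=\mathrm{sign}\,g_k$ on unblocked coordinates, and $p_k=v_k=0$ on blocked ones. The iterates lie in $\alpha\mathbb Z^d$, so $x_{k+1}=x_k-\alpha v_k$.

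**Step 1: $F_k\le2$ for $k\ge m$.** No coordinate is blocked for $k<m$, and for these $k$,

$$\langle g_0,v_k\rangle\ge\mathsf E|g_0|-2\|g_k-g_0\|\ge\mathsf E|g_0|-2k\alpha.$$

Convexity gives $F_0\le\mathsf E|g_0|$. Hence $F_m\le F_0+\langle g_0,x_m\rangle+\frac12\le\frac32$. Lemma 1 with $R=2$ preserves the bound $2$.

**Step 2: comparison with an earlier iterate.** Fix $1\le n\le m$, and put $t=n\alpha$, $\lambda=2\kappa t$ and $S_k(n)=\|x_k-x_{k-n}\|^2$. Strong convexity gives

$$S_k(n)/(2\kappa)\le F_{k-n}-F_k+\langle g_k,x_k-x_{k-n}\rangle.$$

We split $g_k$ with the soft threshold $T(y)=\mathrm{sign}(y)(|y|-\lambda)_+$.

Let $1\le l\le n$ and $D=|g_k-g_{k-l}|$. Where $v_{k-l}\ne0$, we have $g_kv_{k-l}\ge p_{k-l}-D$. So $T(g_k)v_{k-l}$ is at least both $p_{k-l}-D-\lambda$ and $-(D-\lambda)_+$. Using $D\le\lambda+D^2/(4\lambda)$, we obtain

$$T(g_k)v_{k-l}\ge(p_{k-l}-2\lambda)_+-D^2/(4\lambda).$$

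This also holds where $v_{k-l}=0$. Smoothness gives $\mathsf ED^2\le S_k(l)$.

The product $(g_k-T(g_k))(x_k-x_{k-n})$ is nonpositive on blocked coordinates. On every coordinate it is at most

$$\min(p_k,\lambda)\,|x_k-x_{k-n}|\le\frac{(x_k-x_{k-n})^2}{4\kappa}+\min\{\kappa p_k^2,\ tp_k,\ 2\kappa t^2\}.$$

Since $x_k-x_{k-n}=-\alpha\sum_{l=1}^nv_{k-l}$, these bounds combine to give

$$\begin{aligned}\frac{S_k(n)}{4\kappa}-\frac1{8\kappa n}\sum_{l=1}^nS_k(l)\le{}&F_{k-n}-F_k+\mathsf E\min\{\kappa p_k^2,tp_k,2\kappa t^2\}\\&-\alpha\sum_{l=1}^n\mathsf E(p_{k-l}-4\kappa t)_+.\end{aligned}\tag{3}$$

We will sum (3) over $n\le m$ with weights $\alpha t^{\theta-2}$. The left side then becomes nonnegative, because $\sum_{n\ge l}n^{\theta-3}\le2l^{\theta-2}$.

**Step 3: a scalar inequality.** Define

$$\psi_t(p)=\min\{\kappa p^2,tp,2\kappa t^2\}-\tfrac t2(p-4\kappa t)_+,\qquad\Psi(p)=\sum_{n=1}^m\alpha t^{\theta-2}\psi_t(p).$$

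Put $q=p/(16\kappa)$. For $t\le q$ we have $\psi_t(p)\le-tp/4$. So if $q\ge1$, then $\Psi(p)\le-p/4$. If $q<1$, comparison of monotone sums with integrals gives

$$\begin{aligned}\Psi(p)&\le\int_0^\infty\min\{pt^{\theta-1},\kappa p^2t^{\theta-2}\}\,dt-\frac{5p}4\cdot\frac{q^\theta-\alpha^\theta}\theta\\&=\frac p\theta\Big[\Big(\frac{(4\kappa)^{2\theta}}{1-\theta}-\frac54\Big)q^\theta+\frac54\alpha^\theta\Big]\le\frac p\theta\Big[\frac54\alpha^\theta-\frac18q^\theta\Big].\end{aligned}$$

Here we used $e^{2/25}/(1-\theta)\le9/8$. Either $q^\theta\ge20\alpha^\theta$ or $p\le C_\kappa\alpha$. In all cases, therefore,

$$\Psi(p)\le-\tfrac14p\min(1,q^\theta)+C_\kappa\alpha^{1+\theta}.$$

With $z=x_k-x^*$ and $q_k=p_k/(16\kappa)$, strong convexity also gives

$$F_k\le\mathsf E\big[p_k|z|-z^2/(2\kappa)\big]\le\mathsf E\min(2p_k,\kappa p_k^2/2)\le8\kappa^2\,\mathsf E\big[p_k\min(1,q_k^\theta)\big].$$

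Hence

$$\mathsf E\Psi(p_k)\le-F_k/(32\kappa^2)+C_\kappa\alpha^{1+\theta}.\tag{4}$$

**Step 4: summation over time.** Set

$$\varepsilon=\frac\theta{128\kappa^2},\qquad H=\lceil3\varepsilon^{-1}\ln m\rceil,\qquad\omega_k=e^{-\varepsilon\alpha|k-(H+2)m|}.$$

Sum (3) with weights $\omega_k$ over $2m\le k\le(2H+2)m$. Let $I$ be this range without its last $m$ indices.

For $l\le n$ we have $\omega_k/2\le\omega_{k+l}\le(1+2\varepsilon t)\omega_k$. Within $m$ indices of either end, $\omega_k\le2m^{-3}$. We shift indices in the first and last terms on the right of (3). In the boundary terms we use Step 1 and bound the minimum by $2\kappa t^2$. The summed right side is then at most

$$\sum_{k\in I}\omega_k\big[\mathsf E\psi_t(p_k)+2\varepsilon tF_k\big]+C_\kappa tm^{-2}.$$

Now sum over $n$ as announced in Step 2. Since $\sum_n\alpha t^{\theta-1}\le1/\theta$, inequality (4) yields

$$0\le\sum_{k\in I}\omega_k\big[-F_k/(64\kappa^2)+C_\kappa\alpha^{1+\theta}\big]+C_\kappa\alpha^2.$$

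As $\sum_{k\in I}\omega_k\ge1$, some $k\in I$ has $F_k\le C_\kappa\alpha^{1+\theta}$. ∎

### B.4 Proof of Theorem 5

For finitely many triples $(z_k,g_k,F_k)$, define

$$B(k,l)=F_l-F_k+\langle g_k,z_k-z_l\rangle,\qquad C(k,l)=\|z_k-z_l\|^2+\|g_k-g_l\|^2.$$

Taylor et al. (2017) prove that some convex function on $\mathbb R^d$ with an $L$-Lipschitz gradient has value $F_k$ and gradient $g_k$ at each $z_k$ if and only if $B(k,l)\ge\|g_k-g_l\|^2/(2L)$ for all $k,l$. We use the following consequence.

**Lemma 2.** *If $B(k,l)\ge\varepsilon C(k,l)$ for all $k,l$, where $0<\varepsilon\le1$, then the data are interpolated by an $\varepsilon$-strongly convex, $3/\varepsilon$-smooth function.*

*Proof.* Subtract the values and gradients of $\frac\varepsilon2\|z\|^2$ from the data. Write $\Delta z=z_k-z_l$ and $\Delta g=g_k-g_l$. The new value of $B$ is at least

$$\tfrac\varepsilon2\|\Delta z\|^2+\varepsilon\|\Delta g\|^2\ge\tfrac\varepsilon4\|\Delta g-\varepsilon\Delta z\|^2.$$

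Interpolate with $L=2/\varepsilon$ and add the quadratic back. ∎

We work with heights $z=x+\mathbf 1\in[0,2]^d$, which start at $1$. Capping the steps at $2$ changes no iterate. Put $w_0=1/32$, and let $\alpha_0,\dots,\alpha_{n-1}$ be the steps of size at least $w_0/K$. The *grid times* are $t_k=\sum_{i<k}\alpha_i$ for $0\le k\le n$. An index $k$ is *late* if $t_k\ge3/2$.

Fix an integer $N\ge2^{12}$, and let $J$ be the least integer with $N^J\ge10K$. For each level $0\le j\le J$, set

$$w_j=w_0N^{-j},\quad\tau_j=11Nw_j,\quad m_j=(8N)^j,\quad D_j=m_jw_j=8^jw_0,\quad e_j=D_jw_j=(8/N)^jw_0^2.$$

Distinct grid times differ by at least $10w_J$.

**Step 1: the prescribed trajectory.** A *pulse* of level $j$ is a number $s\in w_j\mathbb Z\cap[0,t_n]$. Its tent function is $(w_j-|t-s-w_j|)_+$. The pulse is *active* at $k$ if $s<t_k<s+2w_j$. The tents of level $j$ sum to at most $w_j$, with equality at late grid times.

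Each pulse belongs to a *group* of $m_j$ identical coordinates. On levels $0$ and $1$, every pulse has its own group. On levels $j\ge2$, the group is determined by $s/w_j$ modulo $16N^2$. The entries of $g_k$ in a group equal the sum of that group's tents at $t_k$.

In step $k$, a group moves up by $\alpha_k$ in the following two cases, and otherwise moves down by $\alpha_k$. Heights are clipped to $[0,2]$.

- On level $0$, it moves up if its pulse satisfies $t_k<s$ and $t_{k+1}>s-4w_0$.
- On level $j\ge1$, it moves up if $t_k\in[s-\tau_j,s)$ for one of its pulses that has $s-\tau_j\ge1$ and is active at some index.

A group that moves up has zero prescribed gradient at that index.

On level $j\ge1$, an ascent ends before time $s+2w_j$, because its pulse is active at some index. It therefore gains at most $12Nw_j<2$. By induction over the pulses of a group, every ascent starts from height $0$. So at grid times $t\ge1$ the height is at most $12Nw_j$, and it vanishes unless $t\in(s-\tau_j,s+13Nw_j)$ for a pulse $s$ of the group. On level $0$, the height at a late time $t$ vanishes unless $s\in(t-4,t+4w_0)$. Consequently, at a late index only $O(N)$ groups per level have nonzero height or gradient.

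**Step 2: the active groups.** Let $k$ be late, and let $s$ be a pulse of level $j$ that is active at $k$. If $j\ge1$, then $s-\tau_j\ge1$. Write $y_l$ for the height of its group at index $l$, and put $u=|t_k-t_l|$.

Say that $l$ is *in range* if $j\le1$ or $u\le10N^2w_j$. In that case no other pulse of the group affects its height between the two times. We have four facts.

- **(P1)** If $j\ge1$ and $s-\tau_j\le t_l<t_k$, then $y_k-y_l\ge u-4w_j$. Indeed, the downward steps between $l$ and $k$ have total length below $2w_j$.
- **(P2)** If $j\ge1$, $l$ is late and in range, and $t_l<s-\tau_j$, then $y_l=0$.
- **(P3)** If $l>k$ is in range, then $y_k-y_l=\min(u,y_k)$.
- **(P4)** If $j=0$, then $y_k\ge2w_0$, because the ascent covers $[s-4w_0,s]$. Moreover, $y_l=0$ for late $l<k$ with $u\ge10w_0$.

Put $h_0\equiv w_0$, and for $j\ge1$ put

$$h_j(k)=\max_{0\le l\le n}\big(\min\{w_j,\ t_k-t_l-4w_j,\ \tau_j-(t_k-t_l)\}\big)_+.$$

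Each $h_j$ takes values in $[0,w_j]$ and is $1$-Lipschitz in $t_k$. By (P1) and (P4), an active group has $y_k\ge h_j(k)$.

We prescribe the values $F_k=\sum_jD_jh_j(k)$. We also add an index $*$ with $z_*=0$, $g_*=0$ and $F_*=0$.

**Step 3: pairs of late indices.** For distinct late $k,l$, we have $B(k,l)=\sum_iB_i$, where

$$B_i=D_i\big[h_i(l)-h_i(k)+A_i\big].$$

Here $A_i$ is a weighted average of $y_k-y_l$ over the level-$i$ pulses active at $k$. Let $j$ be the least level with $10w_j\le u$. If $j\ge1$, then $u<10Nw_j$.

On level $j+1$, if it exists, the index $l$ is in range, and (P1)–(P3) give $A_{j+1}\ge0$. So $B_{j+1}\ge-e_{j+1}$. For $i\ge j+2$, the height bound gives $B_i\ge-13Ne_i$. Therefore

$$\sum_{i>j}B_i\ge-1672\,e_j/N\ge-e_j/2.$$

The levels $i\le j$ contribute at least $e_j$, as the following three cases show.

- If $j=0$, then (P3) and (P4) give $B_0\ge2e_0$.
- If $j\ge1$ and $l<k$, then (P1) gives $B_j\ge D_j(u-5w_j)\ge D_ju/2$. For $i<j$ we have $B_i\ge-2D_iu$. The total is at least $(\frac12-\frac27)D_ju\ge2e_j$.
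- If $j\ge1$ and $l>k$, then (P3) gives $A_i\ge\min(u,h_i(k))$ for $i\le j$. Since $h_i(l)\ge(h_i(k)-u)_+$, each of these $B_i$ is nonnegative. Taking the index $k$ in the definition of $h_j(l)$ shows that $h_j(l)=w_j$, so $B_j\ge e_j$.

Hence $B(k,l)\ge e_j/2$. Heights and gradient entries are $1$-Lipschitz in time, so Step 1 gives

$$C(k,l)\le O(N)\sum_im_i\min(u,12Nw_i)^2=O(N^3)\,e_j.$$

For late $k$, we also have $B(*,k)=F_k\ge e_0$. By (P4) and $y_k\ge h_j(k)$, we have $B(k,*)=\langle g_k,z_k\rangle-F_k\ge e_0$. Finally, $C(k,*)=O(N^3)e_0$.

**Step 4: the remaining pairs.** These pairs contain a grid time below $3/2$. Put $v=\min(u,1)$, or $v=1$ if the other index is $*$. Let $d'\ge m_J$ be the number of coordinates used so far. Since $\sum_jD_j\le2m_Jw_J\le2d'v$, these coordinates contribute

$$|B|\le3v\sum_jD_j\le6d'v^2,\qquad C\le5d'v^2.$$

To dominate these terms, we append copies of the quadratic

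$$G(a,b)=\tfrac12(b-3a)^2+\tfrac12a^2+7a\quad\text{on }[0,2]^2.$$

Each copy follows its own attack trajectory from $(1,1)$ and carries its true values and gradients. At the index $*$ it sits at its minimizer $(0,0)$.

Since $\partial_aG>0$, we have $a_k=(1-t_k)_+$. The coordinate $b$ rises in the steps that start before time $1/2$, and it does not move in a step starting exactly at $1/2$. It is at least $3/2$ at the first grid time after $1/2$. From then on it exceeds $2-t_k$, so it exceeds $3a_k$ whenever it is positive, and it descends at unit speed to $0$.

Thus, for every remaining pair, a copy is displaced by at least $v/2$. The Hessian of $G$ is positive definite, so each copy satisfies $B\ge c_0C$ for all pairs, with an absolute constant $c_0>0$.

Take $\lceil88/c_0\rceil d'$ copies. For a remaining pair, half of their contribution to $B$ is at least $11d'v^2$, which covers the two terms displayed above. The other half is at least $c_0/2$ times their own contribution to $C$. Together with Step 3, this gives an absolute constant $c_1\in(0,1]$ such that all pairs of distinct indices satisfy

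$$B>0\qquad\text{and}\qquad B\ge2c_1N^{-3}C.$$

**Step 5: realization.** For each $k<n$, perturb the first $d'$ entries of $g_k$ by a small amount, negative for groups that move up and positive for the others. The gradient signs now force the prescribed moves. There are finitely many pairs, so $B\ge c_1N^{-3}C$ still holds when the perturbation is small enough.

Lemma 2 gives a function with condition number at most $3c_1^{-2}N^6$. Its gradient at $0$ is nonnegative, so $0$ is its minimizer on the cube. By induction, the attack follows the prescribed trajectory up to index $n$.

Each of these iterates has a coordinate of height at least $2w_0$. This follows from (P4) at late indices and from Step 4 at the others. The remaining steps have total length at most $w_0$. So every iterate is at $\ell_\infty$-distance at least $w_0=1/32$ from the minimizer.

Since $t_n\le2K$ and $N^J<10NK$, the dimension is

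$$O(N^2K+N^2m_J)=O\big(N^2(10NK)^{1+\ln8/\ln N}\big).$$

Choose the largest $N$ with $3c_1^{-2}N^6\le\kappa$. For $\kappa$ above an absolute constant, $N\ge2^{12}$ and $\ln8/\ln N\le13/\ln\kappa$, because $6\ln8<13$. Larger dimensions are reached by adding independent quadratic coordinates. ∎

## C Proofs for Section 5

### C.1 Proof of Corollary 2

Take $\phi$ from Theorem 2 or Theorem 5 with $\mu=1$. Let $\hat\delta$ be the output of the attack on $\phi$. Choose a coordinate $i$ for which $a=\delta_i^*-\hat\delta_i$ satisfies $|a|\ge r/32$, and define

$$f(w,x)=\phi(x)+w(x_i-\hat\delta_i)+w^2/2.$$

The stated smoothness and curvature properties are immediate.

At $w=0$ the attack sees $\phi$ and returns $\hat\delta$. Since $\partial_wf(0,\hat\delta)=0$, training stays at $w=0$. On the other hand, $\phi(\delta)\le\phi(\delta^*)-\frac12(\delta_i-\delta_i^*)^2$ on $Q$, which gives

$$\tilde R(w)\le\tilde R(0)+aw+w^2.$$

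Hence $\tilde R(0)-\min\tilde R\ge a^2/4\ge r^2/4096$. ∎
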